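# When Are Euler Equations Sufficient in Dynamic Discrete Choice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite dependence yields Euler equations that optimal choice probabilities must satisfy. We ask whether these equations imply optimality, in single-agent models with finitely many states and actions, additive i.i.d. shocks, and discount factor $\beta<1$. For a system with one equation per state and non-baseline action, the answer depends on a polynomial that involves only transitions and weights. The system has no spurious bounded solution if and only if this polynomial has no complex root of modulus at most $\beta$. In that case, iterating the equations backwards solves the model from every starting point. Otherwise it fails from almost every starting point, whatever the payoffs. Equations with $\rho+1$ periods and probability weights are sufficient in all models exactly when $\beta+\dots+\beta^\rho<1/2$. The bound is $1$ if the choice is binary or if every pair of actions is compared. If negative weights are allowed, all roots inside the unit disc can be removed.

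**Keywords:** Dynamic discrete choice; Finite dependence; Euler equations; Sufficiency; Identification.

**JEL codes:** C25, C61, C63.

## 1 Introduction

Since Hansen and Singleton (1982), Euler equations have allowed researchers to estimate dynamic models without solving them. In discrete choice, they come from the finite dependence property (Hotz and Miller, 1993; Arcidiacono and Miller, 2011, 2019; Aguirregabiria and Magesan, 2013). This literature derives them as necessary conditions for optimality. Aguirregabiria and Magesan (2023) go further and use them to *solve* the model. They study multi-armed bandit models, in which the only endogenous state is the previous action. For each state and action they select one pair of choice paths, and they iterate on the resulting equations. Chen, Kasahara, and Shimotsu (2026) use this operator, for the same class of models, inside a sequential estimator.

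Solving a model in this way requires the equations to be sufficient as well as necessary. In concave continuous problems, sufficiency follows from a transversality condition (Stokey, Lucas, and Prescott, 1989). With finitely many states, values are bounded and there are as many equations as unknowns, so nothing seems to be missing. To our knowledge, the question has not been examined for general finite dependence representations.

We show that sufficiency can fail, and we characterize when it does. Each system of Euler equations has a *characteristic polynomial* $\chi$, which does not involve payoffs, the distribution of the shocks, or $\beta$. The stationary solution is unique if and only if $\chi(\beta)\ne0$. The optimum is the only bounded solution if and only if $\chi$ has no complex root of modulus at most $\beta$. The same *root condition* separates global convergence of Euler iterations from failure at almost every starting point (Proposition 1). A root also matters for estimation. Under a single exclusion restriction and a rank condition, a root in $(0,1)$ is a discount factor that fits every data set exactly.

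We then find the exact discount factors for which equations with probability weights are sufficient in all models (Proposition 2). Two-period equations are always sufficient when the choice is binary. Global convergence of the algorithm of Aguirregabiria and Magesan therefore extends to all binary models with such equations. With three actions, the guarantee for two-period equations ends at $\beta=1/2$. With two actions and three periods, it ends at $\beta=(\sqrt5-1)/2$. Beyond these thresholds, longer equations need not help. For any prescribed length, there is a model in which a policy that reverses the agent's preferences satisfies every Euler equation of that length involving only reachable states.

Two further results concern implementation. Allowing negative weights, we show how to remove all roots inside the unit disc (Proposition 3). We also show that equations with more than two periods should be iterated with lags. Plain fixed point iteration has its own sharp threshold, even when $\chi$ has no roots (Proposition 4).

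The closest work concerns the construction of weights. Arcidiacono and Miller (2019) introduce negative weights, and Hao and Kasahara (2024) compute weights with pseudo-inverses. We give a four-state repair model in which the latter formulas create a root at $0.9$. Building on An, Hu, and Xiao (2021), Liu and Lin (2026) derive recurrences for choice probabilities on a finite window, and show that boundary restrictions must be added to exhaust the model's content. Our question is whether the recurrences alone suffice when they hold at every date of an infinite horizon. Abbring and Daljord (2020) also obtain polynomial equations in $\beta$ under finite dependence. Their polynomials depend on the data and identify $\beta$, whereas $\chi$ does not depend on the choice probabilities and detects lost information.[^1]

Section 2 defines Euler systems. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Appendix A contains the proofs.

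[^1]: Several ideas are borrowed. Root conditions govern multistep methods (Dahlquist, 1956) and determinacy under rational expectations (Blanchard and Kahn, 1980). The payoff transformations that leave behavior unchanged are known from Ng, Harada, and Russell (1999) and Magnac and Thesmar (2002). Bray (2019) studies value iteration modulo functions of exogenous states. The contrast between two periods and more parallels that between the diamond property and local confluence in rewriting theory (Newman, 1942).

## 2 Model

### 2.1 Framework

The setting is that of Rust (1994). The state $x$ lies in a finite set $\mathcal X$, the action $a$ lies in $\mathcal A=\{0,\dots,J\}$, and $\beta\in(0,1)$. Action $a$ has transition matrix $F_a$ and pays $\pi(x,a)+\varepsilon(a)$. The vector $\varepsilon$ is i.i.d. over time, with a positive density and a finite mean.

Let $n=J|\mathcal X|$. A vector $u\in\mathbb R^n$ lists value differences $u(x,a)$ for $a\neq0$, with the convention $u(x,0)=0$. The social surplus is
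$$S(u)(x)=\mathbb E\max_a\{u(x,a)+\varepsilon(a)\}.$$
Its derivatives are the conditional choice probabilities (CCPs), which determine $u$ uniquely (Hotz and Miller, 1993). We therefore identify a policy with its vector $u$.

Write $\pi_0=\pi(\cdot,0)$ and $\tilde\pi(x,a)=\pi(x,a)-\pi(x,0)$. Let $D$ be the $n\times|\mathcal X|$ matrix that stacks the differences $F_a-F_0$. The Bellman operator
$$TV=\pi_0+\beta F_0V+S(\tilde\pi+\beta DV) \tag{1}$$
is a contraction of modulus $\beta$ in the sup norm $\|\cdot\|$. Its fixed point is $V^*$, and the optimal policy is $u^*=\tilde\pi+\beta DV^*$.

We use three linear maps into $\mathbb R^{\mathcal X\times\mathcal A}$. For $V\in\mathbb R^{\mathcal X}$, let $(EV)(x,a)=V(x)$ and $(FV)(x,a)=(F_aV)(x)$. The map $L$ extends a vector in $\mathbb R^n$ by zeros at action $0$. Thus $F=EF_0+LD$. The payoff including the Hotz–Miller correction is
$$r[u](x,a)=\pi(x,a)+S(u)(x)-u(x,a). \tag{2}$$
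At the optimum, $r[u^*]=EV^*-\beta FV^*$.

### 2.2 Euler equations and Euler systems

**DEFINITION.** *An Euler equation with $\rho+1$ periods, comparing actions $a$ and $b$ at state $x$, is a list of real row vectors $q_0,\dots,q_\rho$, indexed by $\mathcal X\times\mathcal A$, such that*
$$q_0=\delta_{x,a}-\delta_{x,b},\qquad q_{\tau+1}E=q_\tau F\quad(0\le\tau<\rho),\qquad q_\rho F=0. \tag{3}$$
*A path $(u_t)_{t\ge0}$ satisfies the equation if $\sum_{\tau=0}^\rho\beta^\tau q_\tau r[u_{t+\tau}]=0$ for every $t$. A stationary solution is a constant path that satisfies it.* ■

Here $\delta$ denotes a unit row vector and $\rho\ge1$. Condition (3) describes a perturbation of the flow of probability that vanishes after $\rho+1$ periods. Together with $q_0E=0$, it implies that for any vectors $W_0,\dots,W_{\rho+1}$,
$$\sum_{\tau=0}^\rho\beta^\tau q_\tau\,(EW_\tau-\beta FW_{\tau+1})=0. \tag{4}$$
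Hence $u^*$ satisfies every Euler equation.

Two subclasses matter. An equation has *probability weights* if $q_\tau=m^a_\tau-m^b_\tau$, where $m_\tau^a$ and $m_\tau^b$ are the laws of $(x_\tau,a_\tau)$ under two plans. These plans start at $x$ with actions $a$ and $b$, may be randomized, and induce the same law of $x_{\rho+1}$. An equation is *local* if each $q_\tau$ is supported on states that can be reached from $x$ in exactly $\tau$ steps. Equations with probability weights are local, and so are those with the negative weights of Arcidiacono and Miller (2019).

**DEFINITION.** *An Euler system consists of one equation comparing $a$ with $0$ at $x$, for each $x$ and each $a\ne0$. Stack its rows into matrices $Q_0,\dots,Q_\rho$, and let $M_\tau=Q_\tau L$, so that $M_0=I$. Define*
$$Q(s)=\sum_\tau s^\tau Q_\tau,\qquad M(s)=Q(s)L,\qquad\chi(s)=\det M(s).$$
*The system satisfies the root condition if $\chi(s)\neq0$ for all complex $s$ with $|s|\le\beta$.* ■

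The flow conditions in (3) say that $Q(s)(E-sF)=0$. The state marginals $\nu_\tau=Q_\tau E$ satisfy $\nu_0=0$ and $\nu_{\tau+1}=\nu_\tau F_0+M_\tau D$. Therefore Euler systems correspond one to one to the solutions $M_1,\dots,M_\rho$ of
$$DF_0^\rho+M_1DF_0^{\rho-1}+\dots+M_\rho D=0. \tag{5}$$

Since $Q_0r[u]=\tilde\pi-u$, a system can be written as $u_t=\Gamma(u_{t+1},\dots,u_{t+\rho})$, where
$$\Gamma(u_1,\dots,u_\rho)=\tilde\pi+\sum_{\tau=1}^\rho\beta^\tau Q_\tau r[u_\tau].$$
*Euler iteration* runs these equations backwards in time from starting values $u^1,\dots,u^\rho$:
$$u^k=\Gamma(u^{k-1},\dots,u^{k-\rho}),\qquad k>\rho. \tag{6}$$
In a bandit model with the paths $(a,0)$ and $(0,0)$, this is the algorithm of Aguirregabiria and Magesan (2023).

## 3 Sufficiency of Euler equations

Let $s_{\min}$ be the smallest modulus of a root of $\chi$, with $s_{\min}=\infty$ if $\chi\equiv1$.

**PROPOSITION 1.** *Fix an Euler system. The following statements hold for all payoffs and shock distributions.*

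*(a) The stationary solutions are the optimal policies for the payoffs $\pi-Le$, where $e$ ranges over $\ker M(\beta)$. They form a set homeomorphic to $\ker M(\beta)$. In particular, $u^*$ is the only one if and only if $\chi(\beta)\ne0$.*

*(b) The constant path $u^*$ is the only bounded path satisfying the system if and only if the root condition holds.*

*(c) Under the root condition, Euler iteration converges from all starting values, and $\|u^k-u^*\|=O(\gamma^k)$ for every $\gamma>\max\{\beta,\beta/s_{\min}\}$. If the condition fails, the starting values from which it converges to $u^*$ have Lebesgue measure zero. If $s_{\min}<\beta$, the iterates are unbounded for almost all starting values.* ■

*Proof:* See Appendix A.2.

The idea is that any path of policies is optimal for payoffs distorted by some error $e_t$. In terms of this error, the nonlinear Euler equations become the linear recursion $\sum_\tau\beta^\tau M_\tau e_{t+\tau}=0$. Euler iteration is thus value iteration with a payoff error that evolves on its own. Special starting values set this error to zero: for $\rho=1$, the myopic start $u^1=\tilde\pi$ does so. If $s_{\min}<\beta$, however, almost every perturbation of such a start is amplified without bound.

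The most familiar systems satisfy the root condition. If both paths use only action $0$ after the first period, as with a renewal action, then $M(s)=I$. If the paths are $(a,0)$ and $(0,a)$, as in models of accumulated experience, then $-M_1$ is stochastic and $s_{\min}=1$.

### 3.1 Exogenous states and the discount factor

The equality $\chi(\beta)=0$ may look like a coincidence that can be ignored. The next two results show how roots matter more broadly.

**COROLLARY 1.** *Add an exogenous state $z$ that evolves independently with transition matrix $F_z$. The matrices $Q_\tau\otimes F_z^\tau$ form an Euler system for the enlarged model. Its characteristic polynomial is $\prod_\lambda\chi(\lambda s)$, where $\lambda$ runs over the eigenvalues of $F_z$ with multiplicity. It satisfies the root condition if and only if the original system does. If $s_{\min}<\beta$, there is a finite $F_z$ for which it has a continuum of stationary solutions, even if payoffs do not depend on $z$.* ■

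For models with this product structure, the root condition can therefore be checked on the endogenous states alone. When $s_{\min}<\beta$, the equations admit sunspot solutions.

**COROLLARY 2.** *Suppose that $\pi_0$ is known, that $\beta$ is unknown, and that $\tilde\pi$ is restricted only by $h'\tilde\pi=0$. Let $s_0\in(0,1)$ be a root of $\chi$, with $h'w\ne0$ for some $w\in\ker M(s_0)$. Then for every $u$ there is an admissible $\tilde\pi$ such that $u$ is a stationary solution at $\beta=s_0$.* ■

*Proofs:* See Appendix A.3.

### 3.2 Sharp thresholds for probability weights

Let $B=\beta+\beta^2+\dots+\beta^\rho$.

**PROPOSITION 2.** *(a) If $B<1/2$, every system with $\rho+1$ periods and probability weights satisfies the root condition.*

*(b) Let $B<1$. Suppose that, for every state and every pair of actions, we are given an equation with $\rho+1$ periods and probability weights. Then $u^*$ is the only bounded path that satisfies all of them. In particular, if $J=1$, every system with $\rho+1$ periods and probability weights satisfies the root condition.*

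*(c) Both bounds are sharp. Let $J=2$ and $B\ge1/2$, or let $J=1$ and $B\ge1$. For every integer $H$, there is a finite model with the following properties. It has a system with $\rho+1$ periods and probability weights. Its optimal policy $u^*$ is nonzero. The policy $-u^*$ satisfies every local Euler equation with at most $H$ periods.* ■

*Proof:* See Appendix A.4.

For $\rho=1$, the hypothesis $B<1$ always holds. Two-period equations with probability weights are therefore sufficient at every $\beta$, provided that all pairs of actions are compared. It is comparison with a single baseline that can lose information.

The models in part (c) resemble a savings problem. One unit saved today is worth several units saved later, so the Euler equations restrict how a distortion grows but not its level. Ordinarily a transversality condition would fix the level. We wrap the stock around a large finite group, which leaves all short Euler equations intact and makes all values bounded. These models are artificial, and their size grows with $H$. They show that no condition on the length of finite dependence alone can improve the thresholds.

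### 3.3 Removing the roots

**PROPOSITION 3.** *(a) Any system with $\rho+1$ periods can be transformed, by at most $n\rho$ row replacements and a normalization, into a system with $\rho+1$ periods and $s_{\min}\ge1$. The new system is local if all transition probabilities are positive.*

*(b) Any model that has a local system has a local system with $s_{\min}\ge1$, possibly with more periods.* ■

*Proof:* See Appendix A.5.

The new systems may have negative weights. They do not depend on payoffs or on $\beta$, so one system serves for all such counterfactuals. By Proposition 2(c), no bound on the number of periods in part (b) can depend only on the length of the original system, even when the choice is binary, unless that system has two periods and probability weights.

### 3.4 Iteration without lags

When $\rho>1$, one might drop the lags in (6) and iterate on the stationary equations:
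$$u^{k+1}=\Gamma(u^k,\dots,u^k). \tag{7}$$
Consider the most favorable case, $DF_0^\rho=0$, in which $\rho$ repetitions of action $0$ erase the effect of the initial choice. Take the system with $M(s)=I$. By Proposition 1, iteration (6) converges for every $\beta$. Let $K=\sum_{t=1}^\rho2^{t-1}\beta^t$.

**PROPOSITION 4.** *If $K<1$, iteration (7) converges geometrically to $u^*$ from every starting value, in every model with $DF_0^\rho=0$. If $K>1$, there is such a model, with two actions and $2\rho+1$ states, in which (7) fails to converge to $u^*$ from an open set of starting values whose closure contains $u^*$.*[^2] ■

*Proof:* See Appendix A.6.

[^2]: Iteration (7) is a smoothed version of the $Q^*(\lambda)$ operator of Harutyunyan, Bellemare, Stepleton, and Munos (2016), with $\lambda=1$ and a behavior policy that always plays $0$. Their sufficient condition becomes $\beta<1/3$, which is the limit of our threshold as $\rho\to\infty$. We do not settle the boundary case $K=1$.

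**Table 1: Critical discount factors**

| Periods, $\rho+1$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| Sufficiency, one baseline ($B=1/2$) | 0.500 | 0.366 | 0.343 | 1/3 |
| Sufficiency, binary choice or all pairs ($B=1$) | 1 | 0.618 | 0.544 | 1/2 |
| Iteration without lags ($K=1$) | 1 | 0.500 | 0.405 | 1/3 |

## 4 Examples

### 4.1 The choice of paths in a bandit model

Let the state $y\in\{0,1,2\}$ be the previous action. For each $y$ and each $a\ne0$, the paths $(a,j)$ and $(0,j)$ give a valid equation, whatever the second action $j=j(y,a)$. We have
$$(M_1e)(y,a)=e(a,j)-e(0,j),$$
where $e(\cdot,0)=0$. If $j$ does not depend on $y$, then $M_1^2=0$ and $\chi\equiv1$. This includes the choice $j=0$ of Aguirregabiria and Magesan (2023).

Now take $j=a$ when $y=0$, and $j=3-a$ otherwise. Define $w(0,1)=1$ and $w(0,2)=-1$, and set $w(y,\cdot)=-w(0,\cdot)$ for $y\ne0$. Then $M_1w=-2w$, so $\chi(1/2)=0$. At $\beta=0.95$, an error in the direction $w$ grows by a factor of $1.9$ in each iteration. If we add a symmetric binary exogenous state with autocorrelation $1/1.9$, the system has a continuum of stationary solutions. Thus valid choices of paths are not interchangeable, even in bandit models.

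### 4.2 Pseudo-inverse weights in a repair model

A machine has condition $x\in\{1,2,3,4\}$. With probability $1-\lambda$, its next condition is uniformly distributed, where $0<\lambda<1$. Otherwise it moves as follows.

- Without repair (action $0$), it moves to $\min\{x+1,4\}$.
- Repair has no effect in conditions $1$ and $2$.
- In condition $3$, repair leads to $1$ with probability $c_1>0$, to $2$ with probability $c_2>0$, and otherwise to $4$.
- In condition $4$, repair leads to $2$ with probability $c_2$, and otherwise to $4$.

Let $\xi_i=\delta_i-\delta_4$. Then $\xi_1F_0=\lambda\xi_2$, $\xi_2F_0=\lambda\xi_3$, and $\xi_3F_0=0$. The nonzero rows of $D$ are the third, $\lambda(c_1\xi_1+c_2\xi_2)$, and the fourth, $\lambda c_2\xi_2$. Equation (5) has no solution with $\rho=1$.

For $\rho=2$, Hao and Kasahara (2024, Section 3.3) propose
$$M_1=-DF_0^2\Pi\,(DF_0\Pi)^+,\qquad M_2=-(M_1D+DF_0)F_0D^+,\qquad\Pi=I-D^+D,$$
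where $+$ denotes the Moore–Penrose inverse. Here $\xi_1\Pi=\xi_2\Pi=0$ and $\xi_3\Pi\ne0$. Hence
$$DF_0\Pi=\lambda^2c_2(\delta_3+\delta_4)'\xi_3\Pi,\qquad DF_0^2\Pi=\lambda^3c_1\delta_3'\xi_3\Pi.$$
With $\kappa=\lambda c_1/(2c_2)$, the formulas give
$$M_1=-\kappa\,\delta_3'(\delta_3+\delta_4),\qquad M_2=2\kappa^2\,\delta_3'\delta_4,\qquad\chi(s)=1-\kappa s.$$
These matrices solve (5). The system is local because all transition probabilities are positive.

Take $\lambda=0.8$, $c_1=0.5$, and $c_2=0.18$. The root is then $0.9$, and $\ker M(0.9)$ is spanned by $\delta_3'$. For every $\beta>0.9$, Euler iteration is unbounded from almost every start.

Suppose next that $\beta$ is estimated under the restriction $\tilde\pi(3)=\tilde\pi(4)$, with $\pi_0$ known. By Corollary 2, $\beta=0.9$ fits the Euler equations exactly, whatever the CCPs. The Bellman equation at $\beta=0.9$ would instead require
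$$u(3)-u(4)=0.9\,\lambda c_1\,\xi_1(I-0.9F_0)^{-1}\big(\pi_0+S(u)\big).$$
The right side is strictly increasing in $u(1)$, so this holds only on a null set of policies.

The root comes from the weights. The alternative solution $M_1=-2\kappa\,\delta_3'\delta_4$, $M_2=0$ of (5) has $\chi\equiv1$.

## 5 Conclusion

A finite dependence representation can be strictly weaker than the Bellman equation. In finite single-agent models, one determinant reveals whether this happens, and it can be computed before any payoffs are specified. Two-period equations with probability weights are always sufficient for binary choices. In other cases the roots should be checked, especially when the weights are computed numerically, and they can be removed if negative weights are acceptable. We have not treated dynamic games, in which the weights, and hence the roots, depend on the rivals' CCPs.

## A Appendix – Proofs of Propositions

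### A.1 A decomposition of corrected payoffs

Let $T_e$ be the Bellman operator for the payoffs $\pi-Le$. It is a contraction of modulus $\beta$, and $\|T_eV-TV\|\le\|e\|$.

**LEMMA.** *For $u,e\in\mathbb R^n$ and $V,V'\in\mathbb R^{\mathcal X}$, the identity $r[u]=EV-\beta FV'+Le$ holds if and only if*
$$u=\tilde\pi+\beta DV'-e\qquad\text{and}\qquad V=\pi_0+\beta F_0V'+S(u). \tag{8}$$
*In that case, $V=T_eV'$.*

*Proof.* The coordinates of the identity with action $0$ give the second equation in (8). Subtracting them from the other coordinates gives the first. Both steps are reversible. Substituting the first equation into the second gives $V=T_eV'$. ■

### A.2 Proof of Proposition 1

**(a)** Given $u$, define
$$V(u)=(I-\beta F_0)^{-1}(\pi_0+S(u)),\qquad e(u)=\tilde\pi+\beta DV(u)-u.$$
By the Lemma, $r[u]=(E-\beta F)V(u)+Le(u)$. Therefore
$$Q(\beta)\,r[u]=M(\beta)\,e(u). \tag{9}$$
The Lemma also shows that $V(u)$ is the fixed point of $T_{e(u)}$, so $u$ is optimal for $\pi-Le(u)$. Conversely, for any $e$, the optimal policy $u$ for $\pi-Le$ has $e(u)=e$. Both maps are continuous. Thus $u\mapsto e(u)$ is a homeomorphism of $\mathbb R^n$ that sends $u^*$ to $0$, and (9) proves the claim.

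For the other two parts, define the companion map
$$C(e_1,\dots,e_\rho)=\Big(-\sum_{\tau=1}^\rho\beta^\tau M_\tau e_\tau,\ e_1,\dots,e_{\rho-1}\Big).$$
For $\zeta\ne0$ we have $\det(\zeta I-C)=\zeta^{n\rho}\chi(\beta/\zeta)$. The spectral radius of $C$ is therefore $\beta/s_{\min}$.

**(b)** Given a bounded path $(u_t)$, define the bounded sequences
$$V_t=\sum_{j\ge0}\beta^jF_0^j\big(\pi_0+S(u_{t+j})\big),\qquad e_t=\tilde\pi+\beta DV_{t+1}-u_t.$$
By the Lemma, $r[u_t]=EV_t-\beta FV_{t+1}+Le_t$ and $V_t=T_{e_t}V_{t+1}$. Conversely, for any bounded $(e_t)$, the latter recursion has a unique bounded solution, and (8) then defines a bounded path $(u_t)$. We obtain a bijection between bounded paths and bounded errors, under which $u^*$ corresponds to $0$. By (4), the Euler equations are equivalent to
$$\sum_{\tau=0}^\rho\beta^\tau M_\tau e_{t+\tau}=0\qquad\text{for all }t\ge0. \tag{10}$$

Let $\Xi_t=(e_t,\dots,e_{t+\rho-1})$. Equation (10) gives $\Xi_t=C^k\Xi_{t+k}$ for every $k$. Under the root condition $C^k\to0$, so every bounded solution is zero.

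If the condition fails, take $s$ with $|s|\le\beta$ and $w\ne0$ with $M(s)w=0$. The real and imaginary parts of $(s/\beta)^tw$ are bounded solutions of (10), and at least one of them is nonzero.

**(c)** Set $V^0=0$, and for $k\ge1$ define
$$V^k=\pi_0+\beta F_0V^{k-1}+S(u^k),\qquad e^k=\tilde\pi+\beta DV^{k-1}-u^k. \tag{11}$$
The Lemma and (4) show that (6) is equivalent to
$$(e^k,\dots,e^{k-\rho+1})=C(e^{k-1},\dots,e^{k-\rho}),\qquad k>\rho.$$
They also give
$$\|V^k-V^*\|\le\beta\|V^{k-1}-V^*\|+\|e^k\|,\qquad u^k-u^*=\beta D(V^{k-1}-V^*)-e^k.$$
For $\gamma>\max\{\beta,\beta/s_{\min}\}$ we have $\|e^k\|=O(\gamma^k)$, and the stated rate follows.

For the converse, (11) shows that $u^k\to u^*$ implies $V^k\to V^*$, and hence $e^k\to0$. It also shows that $(e^k)$ is bounded whenever $(u^k)$ is. If $s_{\min}\le\beta$, the vectors $\Xi$ with $C^k\Xi\to0$ form a proper subspace of $\mathbb R^{n\rho}$. If $s_{\min}<\beta$, so do the vectors with bounded orbit.

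Finally, $e^k$ equals $-u^k$ plus a continuous function of $u^1,\dots,u^{k-1}$. By Fubini's theorem, the map $(u^1,\dots,u^\rho)\mapsto(e^1,\dots,e^\rho)$ preserves Lebesgue measure. The preimage of a proper subspace is therefore null. ■

### A.3 Proofs of Corollaries 1 and 2

In the enlarged model, $E$, $F$, and $L$ become $E\otimes I$, $F\otimes F_z$, and $L\otimes I$. Hence the matrices $Q_\tau\otimes F_z^\tau$ satisfy (3). Triangularizing $F_z$ gives
$$\det\sum_\tau s^\tau M_\tau\otimes F_z^\tau=\prod_\lambda\chi(\lambda s).$$
Every eigenvalue has modulus at most $1$, and one of them equals $1$. Thus $s_{\min}$ is unchanged.

Let $s_0$ be a root with $|s_0|<\beta$. For large $N$, the number $s_0/\beta$ is a convex combination of the $N$th roots of unity. It is therefore an eigenvalue of a circulant stochastic matrix $F_z$. The enlarged polynomial vanishes at $\beta$, and Proposition 1(a) completes the proof of Corollary 1.

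For Corollary 2, set $\beta=s_0$ and note that $V(u)$ does not depend on $\tilde\pi$. Put $\tilde\pi=u-s_0DV(u)+cw$, and choose the scalar $c$ so that $h'\tilde\pi=0$. Then $e(u)=cw$, and (9) vanishes. ■

### A.4 Proof of Proposition 2

**(a)** For $\tau\ge1$, each row of $M_\tau$ has absolute sum at most $2$. If $|s|\le\beta$, then $\|M(s)-I\|\le2B<1$, so $M(s)$ is invertible.

**(b)** Let $(u_t)$ be a bounded path satisfying the equations. Let $(W_t)$ be the bounded solution of the auxiliary problem
$$W_t(x)=\max_a\big\{r[u_t](x,a)+\beta(F_aW_{t+1})(x)\big\}.$$
Define the gaps $g_t=EW_t-\beta FW_{t+1}-r[u_t]$. They are bounded and nonnegative, and $\min_bg_t(x,b)=0$ for every $t$ and $x$. Let $\bar g$ be their supremum.

Fix $(t,x,a)$, and choose $b$ with $g_t(x,b)=0$. If $a\ne b$, the equation comparing $a$ with $b$, combined with (4), gives
$$g_t(x,a)+\sum_{\tau=1}^\rho\beta^\tau m_\tau^ag_{t+\tau}=\sum_{\tau=1}^\rho\beta^\tau m^b_\tau g_{t+\tau}\le B\bar g.$$
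The sum on the left is nonnegative, so $\bar g\le B\bar g$. Hence $\bar g=0$.

The Lemma, with $e=0$, now gives $W_t=TW_{t+1}$. Boundedness implies $W_t=V^*$, and therefore $u_t=u^*$. When $J=1$, a system already compares all pairs, and Proposition 1(b) yields the root condition.

**(c)** *The model.* Label the actions $\{0,1\}$ if $J=1$ and $\{-1,0,1\}$ if $J=2$, with baseline $0$. Since $JB\ge1$, there is $s_0\in(0,\beta]$ with $J(s_0+\dots+s_0^\rho)=1$. The number $\alpha=1/s_0$ satisfies
$$\alpha^\rho=J(\alpha^{\rho-1}+\dots+\alpha+1). \tag{12}$$
It is an algebraic integer, so $G=\mathbb Z[\alpha]\subset\mathbb R$ is a free abelian group of finite rank.

Let $G_t$ be the finite set of sums $\sum_{i<t}a_i\alpha^i$, where the $a_i$ are actions, and let $G_0=\{0\}$. These sets increase with $t$. A nonzero element of $G$ belongs to $mG$ for only finitely many integers $m$. We can therefore choose $m\ge1$ such that reduction modulo $mG$ is injective on $G_H$.

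The state is $(y,z)\in(G/mG)\times\{-1,1\}$. The first component moves according to $y'=\alpha y+a$. The second is an exogenous symmetric chain with $\mathbb E[z'\mid z]=(s_0/\beta)z$. Payoffs are $\pi(y,z,a)=za$. They do not depend on $y$, so $V^*$ depends only on $z$, and $u^*(y,z,a)=za$.

*Finite dependence.* By (12), the following action sequences of length $\rho+1$ lead to the same $y$:

- for $J=1$, the sequences $(1,0,\dots,0)$ and $(0,1,\dots,1)$;
- for $J=2$ and $a=\pm1$, the sequences $(a,-a,\dots,-a)$ and $(0,a,\dots,a)$.

These give a system with probability weights.

*The reversed policy.* We have $r[-u^*](y,z,a)=2za+\phi(z)$ for some function $\phi$. Consider a local equation at $(y_0,z_0)$ with at most $H$ periods. We treat the two terms separately.

First, $\phi=EW-\beta FW$, where $W=(I-\beta F_z)^{-1}\phi$ is viewed as a function of $(y,z)$. By (4), this term contributes zero.

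Second, a state reachable in $\tau\le H$ steps has $y=\alpha^\tau y_0+g$ modulo $mG$, for a unique $g\in G_\tau$. Define $W_\tau(y,z)=-\alpha zg$ on these states, and set $W_\tau=0$ elsewhere. Action $a$ changes $g$ to $\alpha g+a$. At every state reachable in $\tau<H$ steps, we therefore have
$$(EW_\tau-\beta FW_{\tau+1})(y,z,a)=-\alpha zg+\beta\,\frac{s_0}{\beta}\,\alpha z(\alpha g+a)=za.$$
Since $q_\tau$ is supported on these states, (4) shows that the term $2za$ also contributes zero. ■

### A.5 Proof of Proposition 3

**(a)** We apply the reduction to a minimal polynomial basis (Forney, 1975). Call a real polynomial matrix $Q(s)$ with $n$ rows *admissible* if $Q(s)(E-sF)=0$ and $Q(0)L$ is invertible. The given system is admissible.

Suppose that $wQ(s_0)L=0$ for a nonzero complex row vector $w$ and some $s_0$ with $0<|s_0|<1$. Then $wQ(s_0)$ is supported on action $0$. Its restriction $\nu$ to that action satisfies $\nu(I-s_0F_0)=0$, so $\nu=0$. Hence
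$$wQ(s)=(1-s/s_0)\,p(s)$$
for a polynomial row $p$ with $p(s)(E-sF)=0$ and $p(0)=wQ(0)\neq0$.

Among the rows $i$ with $w_i\ne0$, choose one of largest degree, and scale $w$ so that $w_i=1$. Replace row $i$ by the coefficientwise real part of $p$, which has strictly smaller degree. The new matrix still annihilates $E-sF$. Its constant term is obtained by adding multiples of other rows to row $i$, so it is admissible.

The sum of the row degrees is initially at most $n\rho$ and falls at each step. The process therefore stops after at most $n\rho$ steps, at which point $\det Q(s)L$ has no root in the open unit disc. Premultiply by $(Q(0)L)^{-1}$. Then $Q_0L=I$ and $Q_0E=0$, so the rows of $Q_0$ are $\delta_{x,a}-\delta_{x,0}$. The result is an Euler system of degree at most $\rho$. If all transition probabilities are positive, every equation is local.

**(b)** Suppose that state $x$ can return to itself in $\ell\ge1$ steps. Following the Cayley–Hamilton approach also used by Liu and Lin (2026), let
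$$\varphi_x(s)=\det(I-s^\ell F_0^\ell).$$
This polynomial has no root in the open unit disc. For $a\ne0$, let $d$ be row $(x,a)$ of $D$, and define
$$\nu(s)=s\,\varphi_x(s)\,d\,(I-sF_0)^{-1}.$$
This is a polynomial, because $(I-sF_0)^{-1}=(I-s^\ell F_0^\ell)^{-1}\sum_{j<\ell}s^jF_0^j$.

Let $q(s)$ be $\varphi_x(s)(\delta_{x,a}-\delta_{x,0})$ plus the vector $\nu(s)$ placed on action $0$. Then $q(0)=\delta_{x,a}-\delta_{x,0}$, and
$$q(s)(E-sF)=-s\varphi_x(s)d+\nu(s)(I-sF_0)=0.$$
Thus $q$ is an Euler equation.

It is also local. Only powers of $s^\ell$ occur in $\varphi_x$, and $x$ is reachable from itself at all multiples of $\ell$. The coefficient of $s^\tau$ in $\nu$ is a combination of the vectors $dF_0^{\tau-1-j\ell}$. Each of these is supported on states reachable from $x$ in $\tau-j\ell$ steps, and hence in $\tau$ steps.

Use these equations at all states that can return to themselves. The corresponding rows of $M(s)$ have the single nonzero entry $\varphi_x(s)$, on the diagonal. At the remaining states, keep the given local equations. List those states first, in an order compatible with reachability. Then $M(s)$ is upper triangular, with diagonal entries equal to $1$ or to some $\varphi_x(s)$. ■

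### A.6 Proof of Proposition 4

Let $V^k=(I-\beta F_0)^{-1}(\pi_0+S(u^k))$. Since $DF_0^\rho=0$, iteration (7) reads $u^{k+1}=\tilde\pi+\beta DV^k$.

**Convergence when $K<1$.** By (1), $V^k=TV^{k-1}+\beta F_0(V^k-V^{k-1})$. Write $v^k=V^k-V^*$ and $b^k=TV^{k-1}-TV^*$, and let $\nabla$ be the backward difference in $k$. Then $v^k=b^k+\beta F_0\nabla v^k$. Repeated substitution gives, for $k\ge\rho$,
$$v^k=\sum_{t=0}^{\rho-1}\beta^tF_0^t\nabla^tb^k+\beta^\rho F_0^\rho\nabla^\rho v^k. \tag{13}$$

Let $\mathcal N$ be the range of $F_0^\rho$, and let $|v|$ be the sup-norm distance from $v$ to $\mathcal N$. Since $F_0\mathcal N\subset\mathcal N$, we have $|F_0v|\le|v|$. Since $D\mathcal N=0$, we have $T(V+h)=TV+\beta F_0h$ for $h\in\mathcal N$, and hence $|b^k|\le\beta|v^{k-1}|$.

The last term of (13) lies in $\mathcal N$, and the coefficients of $\nabla^t$ have absolute sum $2^t$. Therefore
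$$|v^k|\le K\max_{1\le j\le\rho}|v^{k-j}|.$$
Thus $|v^k|\to0$ geometrically, and $\|u^{k+1}-u^*\|\le2\beta|v^k|$.

**Failure when $K>1$.** Let $\mathcal X=\{-\rho,\dots,\rho\}$. Action $0$ moves $x$ to $x-\operatorname{sign}(x)$ and pays $0$. Action $1$ moves $x$ to $-\rho\operatorname{sign}(x)$ and pays a constant $\theta$. Then $DF_0^\rho=0$ and $u^*\equiv\theta$. Let $\Lambda(\cdot)$ be the probability of action $1$ as a function of the value difference.

For $j=1,\dots,\rho$, set $d^k(j)=u^k(j)-u^k(-j)$. By the mean value theorem,
$$S(u^k)(j)-S(u^k)(-j)=p_j^k\,d^k(j),$$
where $p_j^k>0$ is the value of $\Lambda$ at a point between $u^k(j)$ and $u^k(-j)$. Consequently,
$$A^k(j):=V^k(j)-V^k(-j)=\sum_{i=1}^j\beta^{j-i}p_i^kd^k(i),\qquad d^{k+1}(j)=-\beta\big[A^k(\rho)+A^k(j-1)\big],$$
with $A^k(0)=0$. This has the form $d^{k+1}=-N\operatorname{diag}(p^k)\,d^k$, where $N$ is a strictly positive matrix that depends only on $\beta$ and $\rho$.

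Let $K_j=\sum_{t=1}^j2^{t-1}\beta^t$, with $K_0=0$, and let $\omega(j)=\beta(1+K_{j-1})$. Since $K_j=\omega(j)+\beta K_{j-1}$, we have $\sum_{i\le j}\beta^{j-i}\omega(i)=K_j$. It follows that
$$(N\omega)(j)=\beta(K+K_{j-1})>\omega(j).$$
Thus $N\omega\ge\eta\,\omega$ for some $\eta>1$. Choose $\theta$ so large that $\eta\Lambda(\theta)>1$.

Start from any $u^0$ with $d^0>0$ in every coordinate. These points form an open set whose closure contains $u^*$. Then $(-1)^kd^k>0$ for all $k$, and the positive numbers $\mu_k=\min_j|d^k(j)|/\omega(j)$ satisfy
$$\mu_{k+1}\ge\eta\,\big(\min_jp_j^k\big)\,\mu_k.$$
If $u^k\to u^*$, then $p_j^k\to\Lambda(\theta)$, so $\mu_k$ eventually increases. This contradicts $d^k\to0$. ■
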